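# Describing All Solutions of Quadratic Word Equations with Few Fresh Variables Can Require Doubly Exponential Process Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nepeivoda solves a word equation by specializing an interpreter. The result is a process tree whose arcs carry substitutions and whose folding arcs lead to ancestors. We ask how small this tree can be made by improving the interpreter. For every large $m$ we give a quadratic equation of length $n=4m+4$, with $m+1$ variables and $m+1$ letters, such that every finite graph of substitutions that yields exactly its solutions and uses at most $m/4$ fresh variables has cycle rank at least $m^{m/100}$. The substitutions may be arbitrary. Hence every such process tree has $2^{2^{\Omega(n\log n)}}$ nodes, whatever simplification the interpreter performs. The basic interpreter matches both bounds up to the constant in front of $n\log n$.

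## 1 Introduction

The solutions of a word equation are often presented by a finite graph whose arcs are labelled with substitutions. For quadratic equations, in which each variable occurs at most twice, such a graph comes from Matiyasevich's algorithm [12]. Nepeivoda [13] obtained these graphs with a general-purpose program specializer. Her interpreters test whether a sequence of narrowings $x\mapsto tx$ and $x\mapsto\varepsilon$ solves an equation. The specializer unfolds an interpreter on an unknown sequence, and closes a branch when its configuration repeats that of an ancestor.

The three interpreters in [13] differ in their simplification functions. With the basic one, specialization terminates on quadratic equations. With splitting, it terminates on *strictly regular-ordered equations with repetitions*, whose sides become identical when the letters are deleted. With counting added, it terminates on one-variable equations. The long running times reported there are attributed mainly to the search for all solutions, but no bound on the size of the trees is proved.

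We determine the worst-case size for quadratic equations under the best possible simplification. The examples are

$$E_m:\quad x\,\Phi=\Psi\,x,\qquad
\begin{aligned}\Phi&=\mathbf A_0\,y_1\,\mathbf A_1\,y_2\cdots y_m\,\mathbf A_m,\\ \Psi&=\mathbf A_m\,y_1\,\mathbf A_0\,y_2\cdots y_m\,\mathbf A_{m-1},\end{aligned}$$

where $\mathbf A_0,\dots,\mathbf A_m$ are distinct letters. Thus $E_m$ is a regular-ordered equation conjugated by one new variable. This is the form of tests 21–30 in the benchmark of [13].

The paper establishes three things.

1. For large $m$, every finite graph of substitutions that yields exactly the solutions of $E_m$ and uses at most $m/4$ fresh variables has loops nested to depth at least $m^{m/100}$. The labels need not be narrowings, and the graph need not come from any particular algorithm.
2. If folding goes only to ancestors, such a graph has doubly exponentially many nodes. The basic interpreter is therefore already optimal on quadratic equations in the worst case, up to the constant in the top exponent.
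3. The bound depends on both the conjugating variable and a limit on fresh variables. Depth one suffices for strictly regular-ordered equations with repetitions. It also suffices for every quadratic equation if exponentially many fresh variables are allowed.

Sec. 2 defines the graphs, and Sec. 3 describes the solutions of $E_m$. Sec. 4 shows that each node is useful for only a small part of these solutions. Sec. 5 derives the bounds, Sec. 6 discusses their limits and earlier work, and Sec. 7 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

The alphabet $\mathcal A$ is finite and contains the letters of the equation. A *term* is a letter or a variable. Substitutions are written on the right. For a real $\beta$, we write $\{\beta\}$ for its fractional part and $\|\beta\|$ for its distance to the nearest integer.

### 2.1 Solution Graphs

**Definition 1.** Let $R$ be a finite set of variables containing those of an equation $E$. The other elements of $R$ are *fresh*. Consider a finite directed graph with a root and a set of accepting nodes, whose arcs are labelled with substitutions $R\to(\mathcal A\cup R)^*$.

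A *run* is a path from the root to an accepting node, with labels $\sigma_1,\dots,\sigma_L$, together with a substitution $\xi\colon R\to\mathcal A^*$. It *yields* the restriction of $\sigma_1\cdots\sigma_L\xi$ to the variables of $E$. The graph is a *solution graph* of $E$ if its runs yield exactly the solutions of $E$. It is *tree-shaped* if it consists of a rooted tree and of arcs leading from nodes to themselves or to their ancestors.

A finite process graph of [13] that represents the whole solution set is a tree-shaped solution graph without fresh variables. Its $\mathbf T$-leaves are accepting, and arcs carrying no narrowing are labelled with the identity.

### 2.2 Cycle Rank

The nesting depth of loops is measured by Eggan's *cycle rank* [6]. An acyclic graph has rank $0$. A strongly connected graph $G$ with at least one arc has rank $1+\min_v\operatorname{rank}(G-v)$. The rank of any other graph is the largest rank of its strongly connected components. We identify a set of nodes with the subgraph it induces.

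**Proposition 1.** *A tree-shaped graph with $N$ nodes has cycle rank at most $1+\log_2N$.*

*Proof.* A subtree can be entered from outside only by the tree arc leading to its root. Hence every strongly connected set $K$ is connected in the underlying tree. Deleting a centroid of $K$ leaves tree components with at most $|K|/2$ nodes, and each remaining strongly connected set lies in one of them. Induction on $|K|$ finishes the proof. ∎

## 3 Solutions of the Equations

### 3.1 Rotation Words

Let $\xi$ be a solution of $E_m$, and let $P=|\Phi\xi|$. The *word of the solution* is the two-sided infinite word $W$ with period $P$ and $W(0)\cdots W(P-1)=\Phi\xi$. Let $0=p_0<p_1<\dots<p_m=P-1$ be the positions of the letters displayed in $\Phi$.

**Proposition 2.** *For every solution, $|x\xi|$ has an inverse $u$ modulo $P$, with $0<u<P$. Put $\alpha=u/P$, $\theta_j=\{p_j\alpha\}$ and $\theta_{m+1}=1$. Then $0=\theta_0<\dots<\theta_m=1-\alpha$, the word $\Psi\xi$ is a factor of $W$, and*

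$$W(t)=\mathbf A_j\iff\{t\alpha\}\in[\theta_j,\theta_{j+1}).\tag{1}$$

*Conversely, every reduced fraction $\alpha=u/P\in(0,1)$, with positions $0=p_0<\dots<p_m=P-1$ for which the $\theta_j$ increase, comes from a solution.*

**Example 1.** Take $m=2$ with letters $\mathbf A,\mathbf B,\mathbf C$, and let $\alpha=2/5$ and $p_1=1$. Then $\Phi\xi=\mathbf{ABCAC}$, $\Psi\xi=\mathbf{CACAB}$ and $x\xi=\mathbf{CAC}$.

By Proposition 2, a solution is determined by the lengths of its values. Consequently, $\Phi\sigma_1\cdots\sigma_L$ contains no variable at the end of a run. Otherwise, substituting two different letters would give two solutions with the same lengths.

### 3.2 Hard Solutions

From now on $m$ is sufficiently large. Put $I=\{1,\dots,m-1\}$, $\eta=m^{-1/3}$ and $\kappa=1/(50m)$. Let $S$ be the set of permutations of $I$.

We define an undirected graph $\Gamma$ on $S$. Permutations $a$ and $b$ are adjacent if, for any intervals $J,J'\subset\mathbb R/\mathbb Z$ of length $\eta$, some $j\in I$ has $a(j)/m\in J$ and $b(j)/m\in J'$.

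**Proposition 3.** *If $F\subseteq S$ and $|F|\le|S|/4$, then any two vertices of $\Gamma$, equal or not, have a common neighbour outside $F$.*

Given integers $c_1,c_2,\dots$, put $q_{-1}=0$, $q_0=1$ and $q_i=c_iq_{i-1}+q_{i-2}$. The sequence is *admissible* if $c_i\ge\max(100m,q_{i-1})$ for all $i$. In that case $q_{i+1}\ge100mq_i$ and $q_{i+1}\ge q_i^2$.

**Definition 2.** Fix an admissible sequence. Let $T$ be odd, and let $a_0,\dots,a_{T-1}$ be a walk in $\Gamma$ that starts and ends at the identity. A *hard solution* for this walk is a solution with $\alpha=[0;c_1,\dots,c_T]$, so that $P=q_T$, and with

$$\|q_i\theta_j-a_i(j)/m\|\le\kappa\qquad(j\in I,\ 0\le i<T).\tag{2}$$

Informally, a hard solution displays the permutation $a_i$ at the length scale $q_i$.

**Proposition 4.** *Every such walk has a hard solution. In every hard solution, the intervals in (1) have length at most $2/m$, and the value of each $y_j$ has length in $[q_{T-1},q_T)$.*

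**Proposition 5.** *Let $W$ be the word of a hard solution.*

*(a) If $1\le k<T$ and a word longer than $4\eta q_k$ occurs at positions $t$ and $t'$, then $\|(t-t')\alpha\|\le4\eta/q_k$.*

*(b) Let $j\in I$, and let $w$ be non-empty. If $\mathbf A_{j-1}w$ and $\mathbf A_jw$ are factors of $W$, then $w$ immediately follows position $p_j$. If $w\mathbf A_{j-1}$ and $w\mathbf A_j$ are factors, then $w$ immediately precedes $p_j$.*

*(c) Let $i+3<T$. If the word of an arbitrary solution of $E_m$ shares a factor of length $q_{i+3}$ with $W$, then the two words have the same factors of length at most $q_i$.*

Propositions 2–5 are proved in Sec. A.1.

## 4 Runs on Hard Solutions

Fix a solution graph $G$ of $E_m$ with at most $m/4$ fresh variables. Thus $r=|R|\le 5m/4+1$. Put $D=11r$, and let $C\ge1$ bound the lengths of the images of variables under the labels.

**Definition 3.** A *snapshot* is a run yielding a hard solution, cut after its first $\tau$ arcs. Its *node* is the node reached at the cut. Its *past* is $\sigma=\sigma_1\cdots\sigma_\tau$, its *future* is $h=\sigma_{\tau+1}\cdots\sigma_L\xi$, and its *parse* is $\Phi\sigma$.

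A variable is *used* if it occurs in the parse. The *value* of a word is its image under $h$. If $\Lambda$ is the greatest length of the value of a term of the parse, the *level* of the snapshot is the number $e$ with $q_e\le\Lambda<q_{e+1}$.

Two paths that meet at a node can be spliced there, which gives the following fact.

**Property 1.** *If snapshots $(\sigma,h)$ and $(\sigma^*,h^*)$ have the same node, then $\sigma h^*$ is a solution of $E_m$.*

The first lemma says that a run cannot work at two distant length scales at once.

**Lemma 1.** *There is an admissible sequence with all $c_i\ge C$ such that the following holds for every $i\ge0$ and every snapshot of level at least $i+5$. If all terms of a factor of the parse have values of length at most $q_i$, then the value of that factor is shorter than $q_{i+5}$.*

If the conclusion failed, both the past and the future would determine $c_{i+1}$. By Property 1 the node would have to remember this number, which is possible for only finitely many values. Sec. A.2 gives the proof.

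We fix such a sequence. Along a run, $\Lambda$ never increases, and one arc decreases it by a factor of at most $C$. By Proposition 4 and the remark after Example 1, the level therefore descends from $T-1$ to $0$ and takes every value in between.

**Lemma 2.** *Let $\delta=5^r2^m(36\eta)^{m/27}$. For every node $v$ there is a set $B(v)\subseteq S$ with $|B(v)|\le\delta|S|$ and the following property. Suppose that a snapshot at $v$ has level $e$, where $D\le e\le T-2$, and that $a_{e-D},\dots,a_{e+1}$ take at most four distinct values. Then one of these values belongs to $B(v)$.*

The reason is a shortage of variables. Each position $p_j$ needs its own long variable on its right and its own long variable on its left. Many variables must therefore serve two positions $p_j$ and $p_{j'}$. Then $a_k(j)$ and $a_k(j')$ are close for some $k$ near $e$. The node determines these pairs up to $5^r$ possibilities, and few permutations make so many prescribed pairs close. Sec. A.3 gives the proof.

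## 5 Results

### 5.1 Nesting Depth of Loops

**Theorem 1.** *For all sufficiently large $m$, every solution graph of $E_m$ with at most $m/4$ fresh variables has cycle rank at least $m^{m/100}$.*

*Proof.* Let $b_0,\dots,b_l$ be a walk in $\Gamma$ from the identity to itself, with $l$ even. We slow it down by concatenating the blocks $(b_sb_{s+1})^Db_s$ for $0\le s<l$ and appending $b_l$. The result is a walk with an odd number $T=l(2D+1)+1$ of vertices, so it has a hard solution.

Consider a run yielding such a solution. The *stage* of a snapshot of level $e$ is $\lfloor e/(2D+1)\rfloor$. The run passes through the stages $l,l-1,\dots,0$ in this order. Lemma 2 gives:

> (∗) If the run visits $v$ at stage $s$, where $1\le s\le l-2$, then one of $b_{s-1},b_s,b_{s+1},b_{s+2}$ lies in $B(v)$.

Say that a set $K$ of nodes *reads* a walk $\gamma$ if $\gamma=b_s\dots b_{s'}$ for some closed walk as above, and some corresponding run stays in $K$ throughout the stages $s,\dots,s'$. A set that reads a walk reads all its subwalks.

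For $|F|\le|S|/4$, say that $K$ *serves* $F$ if it reads every walk in $\Gamma-F$. Such a set is non-empty. The set of all nodes serves $\varnothing$: by Proposition 3 any walk can be reached from the identity, and retracing the whole route gives a closed walk of even length.

*Claim 1. If $K$ serves $F$, then some strongly connected component of $K$ serves $F$.*

Suppose not. For each component $K'$, choose a walk in $\Gamma-F$ that $K'$ does not read. By Proposition 3, join these walks into one walk $\gamma$ in $\Gamma-F$, and then join $|K|$ copies of $\gamma$. The set $K$ reads the result. While the run stays in $K$, it changes component at most $|K|-1$ times. So some component reads a whole copy of $\gamma$, including the walk chosen for that component. This is a contradiction.

*Claim 2. If $K$ serves $F$ and $|F\cup B(v)|\le|S|/4$, then $K-v$ serves $F\cup B(v)$.*

Take a walk $\gamma$ avoiding $F\cup B(v)$. Extend it by two vertices at each end, still avoiding this set. The set $K$ reads the extension. By (∗), the run does not visit $v$ during the stages of $\gamma$.

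We now show by induction on $\rho$ that a set serving $F$ has rank at least $\rho$ whenever $|F|+\rho\delta|S|\le|S|/4$. The case $\rho=0$ is trivial. For $\rho\ge1$, take the component $K'$ given by Claim 1. For every $v\in K'$, Claim 2 and the induction hypothesis show that $K'-v$ is non-empty and has rank at least $\rho-1$. Hence $K'$ has an arc, and its rank is at least $\rho$.

Thus $G$ has rank at least $\lfloor1/(4\delta)\rfloor$. Since $\delta\le2^{O(m)}m^{-m/81}$, the theorem follows. ∎

A regular expression of star height $\rho$ can be converted into an automaton with empty moves and cycle rank at most $\rho$ [6]. This gives a statement about expressions.

**Corollary 1.** *For large $m$, every regular expression over substitutions that yields exactly the solutions of $E_m$ and uses at most $m/4$ fresh variables has star height at least $m^{m/100}$.*

### 5.2 Specialization of an Arbitrary Interpreter

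The rank of a graph is at most its number of nodes. Together with Proposition 1, this gives the size bounds.

**Corollary 2.** *For large $m$, every solution graph of $E_m$ with at most $m/4$ fresh variables has at least $m^{m/100}$ nodes. If it is tree-shaped, it has at least $2^{m^{m/100}-1}$ nodes.*

The second bound applies to every interpreter in the scheme of [13] whose specialization represents the whole solution set. It remains true if the interpreter also works from the right end of an equation, renames variables, or performs many narrowings in one step.

### 5.3 Specialization of the Basic and Splitting Interpreters

**Proposition 6.** *For a quadratic equation of length $n$, the basic interpreter gives a process tree with $2^{2^{O(n\log n)}}$ nodes and cycle rank $2^{O(n\log n)}$. Keeping one node for each equation reached gives a solution graph with $2^{O(n\log n)}$ nodes.*

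*Proof.* A narrowing followed by reduction keeps the equation quadratic, does not lengthen it, and introduces no new term. So at most $(n+1)^{n+2}$ equations are reached. A branch is closed as soon as an equation repeats, and each equation admits at most four narrowings. The interpreter adds polynomially many nodes per narrowing. The rank bound follows from Proposition 1. ∎

As $E_m$ has length $4m+4$, Theorem 1 and both parts of Corollary 2 are tight up to the constant in front of $n\log n$. Without the conjugating variable, loops need not be nested at all.

**Proposition 7.** *For a strictly regular-ordered equation with repetitions, the solution graph given by the splitting interpreter has cycle rank at most $1$.*

*Proof.* By [13, Lemma 2 and Appendix], this graph is finite and contains no narrowing $x\mapsto yx$ with $y$ a variable. Hence at most one non-erasing arc leaves each node. An erasing arc removes a variable for good, so it lies on no cycle. Every component containing an arc is therefore a simple cycle. ∎

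## 6 Discussion

Theorem 1 needs some limit on fresh variables. This follows by adapting the usual removal of regular control from L systems [2].

**Proposition 8.** *Every satisfiable quadratic equation of length $n$ has a solution graph with two nodes, cycle rank at most $1$, and $2^{O(n\log n)}$ fresh variables.*

*Proof.* Take the second graph of Proposition 6 and discard its unsatisfiable equations. For each remaining equation $E$, fix a solution $\xi_E$, defined on all the original variables, and a copy $z_E$ of each variable $z$. The copies for the root are the original variables.

Give the new root one loop for each old arc $E\to E'$. If that arc has label $\sigma$, the loop sends $z_E$ to the $E'$-copy of $z\sigma$, and sends $z_H$ to $z\xi_H$ for all $H\ne E$. Add an arc to an accepting node that sends $z_H$ to $z\xi_H$ for every non-trivial equation $H$.

A sequence of loops either follows an old path, or at its first deviation completes the current path to a solution. The last arc also completes the current path. So only solutions are yielded, and every old run is reproduced. ∎

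We do not know where between $m/4$ and exponentially many fresh variables the bound fails. Our proof also needs an alphabet that grows with $m$, and it applies only to very large $m$. It concerns the description of all solutions and says nothing about deciding satisfiability. Indeed, $E_m$ has the solution $x=\mathbf A_m$, $y_1=\dots=y_m=\varepsilon$.

### 6.1 Related Works

The closest work is that of Day and Manea [4]. They bound the size, diameter and DAG-width of the Nielsen graph of an equation in which each variable occurs at most once on each side. Their examples include graphs of factorial size and of unbounded DAG-width. Yonemoto [16] extends the diameter bound to quadratic equations with one linear side. These results concern the graph built by one algorithm. Theorem 1 concerns every graph for the solution set with few fresh variables, and we know of no earlier superpolynomial bound of this kind.

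Hmelevskij [9] showed that some solution sets cannot be given by finitely many parametric words. Finite descriptions for arbitrary equations are due to Plandowski [15], Jeż [10], and Ciobanu, Diekert and Elder [3]. The last is an automaton of size $2^{O(n\log n)}$ labelled with substitutions. It uses $O(n)$ auxiliary symbols with a constant larger than ours, so Theorem 1 does not prove that construction optimal.

Several of our tools are borrowed. For $m=1$, Proposition 2 amounts to Pirillo's description of the words $w$ for which $\mathbf Aw\mathbf B$ and $\mathbf Bw\mathbf A$ are conjugate [14]. The correspondence between factors of a rotation word and intervals is classical [1]. Forcing an automaton into one component by repeating witness words goes back to [5, 7]. Gruber and Holzer [8] derived size bounds for regular expressions from cycle rank, and Proposition 1 is the analogue for process trees.

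## 7 Conclusion

Better simplification enlarges the class of equations on which specialization terminates. It cannot remove the doubly exponential worst case on quadratic equations, as long as all solutions are required, folding goes to ancestors, and few fresh variables are used. Folding to arbitrary earlier nodes saves one exponential, and under the same limit on variables no further exponential can be saved.

## References

[1] P. Alessandri and V. Berthé. Three distance theorems and combinatorics on words. *Enseign. Math.* 44, 1998.

[2] P. R. J. Asveld. Controlled iteration grammars and full hyper-AFL's. *Inform. Control* 34, 1977.

[3] L. Ciobanu, V. Diekert and M. Elder. Solution sets for equations over free groups are EDT0L languages. *Int. J. Algebra Comput.* 26, 2016. arXiv:1508.02149.

[4] J. D. Day and F. Manea. On the structure of solution sets to regular word equations. *ICALP 2020*, LIPIcs 168, article 124.

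[5] F. Dejean and M. P. Schützenberger. On a question of Eggan. *Inform. Control* 9, 1966.

[6] L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Math. J.* 10, 1963.

[7] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.* 12, 1976.

[8] H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP 2008*.

[9] Ju. I. Hmelevskij. Equations in a free semigroup. *Trudy Mat. Inst. Steklov* 107, 1971.

[10] A. Jeż. Recompression: a simple and powerful technique for word equations. *J. ACM* 63, 2016.

[11] A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.

[12] Yu. Matiyasevich. A connection between systems of word and length equations and Hilbert's tenth problem. *Sem. Mat. V. A. Steklov Math. Inst. Leningrad* 8, 1968.

[13] A. Nepeivoda. Program specialization as a tool for solving word equations. *VPT 2021*. arXiv:2109.02812.

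[14] G. Pirillo. A new characteristic property of the palindrome prefixes of a standard Sturmian word. *Sém. Lothar. Combin.* 43, 1999.

[15] W. Plandowski. An efficient algorithm for solving word equations. *STOC 2006*.

[16] Y. Yonemoto. Quadratic word equations with a linear side: polynomial Nielsen graph diameter and NP-completeness. arXiv:2609.21785, 2026.

## Appendix

### A.1 Proofs on Rotation Words

**Proof of Proposition 2.** Let $s=|x\xi|$, and let $W'$ be the periodic extension of $\Psi\xi$. The equation implies $x\xi\,(\Phi\xi)^k=(\Psi\xi)^k\,x\xi$ for all $k$. Hence $W(t)=W'(t+s)$ for all $t$, and $\Psi\xi$ is a factor of $W$.

Modulo $P$, the words $W$ and $W'$ differ exactly at the positions $p_j$. So along the orbit $0,s,2s,\dots$, the letter of $W$ changes only on arrival at some $p_j$, and there it changes from $\mathbf A_{j-1}$ to $\mathbf A_j$, where $\mathbf A_{-1}=\mathbf A_m$. The orbit returns to $p_0$, so it visits $p_1,\dots,p_m$ in this order. Since it contains $p_m=P-1$, the number $s$ is invertible modulo $P$. Each step of the orbit adds $1/P$ to $t\alpha$ modulo $1$. This gives the order of the $\theta_j$ and formula (1).

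Conversely, define $W$ by (1), and take $s>0$ with $us\equiv1\pmod P$. Then $W(p_j)=\mathbf A_j$ and $W(p_j-s)=\mathbf A_{j-1}$, while $W(t-s)=W(t)$ at all other positions modulo $P$. Assign to $y_j$ the factor strictly between $p_{j-1}$ and $p_j$, and to $x$ the factor $W(-s)\cdots W(-1)$. Both sides of $E_m$ become $W(-s)\cdots W(P-1)$. ∎

**Proof of Proposition 3.** Divide the circle into $\lceil2/\eta\rceil$ equal parts. Every interval of length $\eta$ contains a part, and every part contains at least $\eta m/4$ points $j/m$ with $j\in I$.

Fix $a$ and two parts $J,J'$, and choose $b$ uniformly at random. The probability that no $j$ has $a(j)/m\in J$ and $b(j)/m\in J'$ is at most
$$(1-\eta/4)^{\eta m/4}\le\exp(-m^{1/3}/16).$$
There are $O(m^{2/3})$ pairs of parts. So for large $m$ every vertex has at least $3|S|/4$ neighbours, and any two vertices have at least $|S|/2$ common neighbours. ∎

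We use standard facts [11] about the convergents $u_i/q_i$ of $\alpha=[0;c_1,\dots,c_T]$. For $0\le i<T$ and $0<d<q_{i+1}$,

$$\frac1{2q_{i+1}}\le|q_i\alpha-u_i|\le\frac1{q_{i+1}},\qquad\|d\alpha\|\ge|q_i\alpha-u_i|.\tag{3}$$

Also, $u_iq_{i-1}\equiv(-1)^{i-1}\pmod{q_i}$ for $1\le i\le T$.

**Proof of Proposition 4.** Fix $j\in I$. Condition (2) for the index $i$ confines $\theta_j$ to intervals of length $2\kappa/q_i\ge4/q_{i+1}$, repeated with period $1/q_i$. If $i<T-1$, each of them contains a whole interval for the index $i+1$. If $i=T-1$, each contains a multiple of $1/P$. So some multiple $\theta_j\in[0,1)$ of $1/P$ satisfies (2) for all $i$. Define $p_j\in[0,P)$ by $\{p_j\alpha\}=\theta_j$.

Since $T$ is odd, $q_{T-1}\alpha\equiv1/P\pmod1$. Thus (2) for $i=0$ and for $i=T-1$ says
$$|\theta_j-j/m|\le\kappa,\qquad|p_j/P-j/m|\le\kappa.$$
Together with $\alpha\le1/(100m)$ and $P\ge100mq_{T-1}$, these estimates give the two orderings required by Proposition 2. They hold in every hard solution, and they also give the stated bounds on lengths. ∎

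**Proof of Proposition 5.** For any solution and any $\ell\ge1$, the *cut points* $\theta_j-d\alpha$, where $0\le j\le m$ and $0\le d<\ell$, divide the circle into half-open *cells*. By (1), the factor of length $\ell$ at position $t$ depends only on the cell of $t\alpha$. Since $\theta_m\equiv-\alpha$, every cut point is in the list

$$\theta_j-d\alpha\quad(0\le j<m,\ 0\le d<\ell),\qquad\theta_0-\ell\alpha.\tag{4}$$

Hence the word of any solution has at most $m\ell+1$ factors of length $\ell$.

In a hard solution, the factor also determines the cell. Indeed, suppose that the factors at $t$ and $t'$ agree. The intervals in (1) have length at most $2/m$. So for each $d<\ell$, the shorter interval between $t\alpha$ and $t'\alpha$, translated by $d\alpha$, lies inside one interval of (1). No cut point therefore separates $t\alpha$ from $t'\alpha$.

*(a)* Put $q=q_k$ and $q'=(-1)^{k-1}q_{k-1}$, so that $u_kq'\equiv1\pmod q$. Let $\ell>4\eta q$. It suffices to find a cut point within $2\eta/q$ of an arbitrary point $\omega$.

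The permutations $a_k$ and $a_{k-1}$ are adjacent, and $2\eta-2\kappa\ge\eta$. So by (2) there is $j\in I$ such that $\beta=\theta_j-\omega$ satisfies
$$\|q\beta\|\le\eta,\qquad\{q'\beta\}\in[\eta,3\eta].$$
Write $\beta=c/q+\zeta$ with $c$ an integer and $|\zeta|\le\eta/q$. Take $d\in[0,q)$ with $d\equiv q'c\pmod q$. Then $d/q\equiv q'\beta-q'\zeta\pmod1$ and $|q'\zeta|<\eta$, so $d<4\eta q<\ell$. Moreover, $du_k\equiv c\pmod q$. By (3),
$$\|\theta_j-d\alpha-\omega\|\le|\zeta|+\frac d{q\,q_{k+1}}<\frac{2\eta}q.$$

*(b)* Let $\mathbf A_{j-1}w$ and $\mathbf A_jw$ occur at $t$ and $t'$. The shorter interval between $t\alpha$ and $t'\alpha$ contains $\theta_j$. Its translate by $\alpha$ lies in the cell of $w$, so this cell contains $(p_j+1)\alpha$. The second statement is symmetric.

*(c)* Put $\ell=q_i$. By (3), two points of (4) with the same $j$ are at distance at least $1/(2q_{i+1})$. For two points with different $j$, multiply their difference by $q_i$, and put $a_i(0)=0$. By (2) and (3), the product has distance at least
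$$1/m-2\kappa-q_i/q_{i+1}\ge1/(2m)$$
from the integers. So these points are at distance at least $1/(2mq_i)\ge1/(2q_{i+1})$. Thus there are exactly $m\ell+1$ cells, each of length at least $1/(2q_{i+1})$.

By (3), any $q_{i+2}$ consecutive multiples of $\alpha$ meet every interval of length $3/q_{i+2}$, and hence every cell. The shared factor has length at least $q_{i+2}+\ell$, so it contains $m\ell+1$ distinct factors of length $\ell$. Neither word can have any others. Shorter factors are prefixes of these. ∎

### A.2 Proof of Lemma 1

Suppose that $c_1,\dots,c_i$ have been chosen. Call a number $c$ *unfit* if the assertion for this $i$ fails for some admissible sequence beginning with $c_1,\dots,c_i,c$. We show that only finitely many numbers are unfit. Any sufficiently large $c_{i+1}$ then works, whatever is chosen later.

Assume that infinitely many numbers are unfit, and choose a violating snapshot for each. Record three things about it:

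- its node;
- a used variable with the longest value;
- the set of variables whose values have length at most $q_i$, together with these values.

There are finitely many records. So snapshots $(\sigma,h)$ and $(\sigma^*,h^*)$, belonging to some $c<c^*$, have the same record. We mark all data of the second with a star. Both have level at least $i+5$, so $T,T^*\ge i+6$.

Let $\widetilde W$ be the word of the solution $\sigma h^*$. The violating factor of $\Phi\sigma$ has the same value under $h$ and $h^*$. So $\widetilde W$ shares a factor of length $q_{i+5}$ with $W$. The recorded longest variable occurs in $\Phi\sigma$, so $\widetilde W$ shares a factor of length $q^*_{i+5}$ with $W^*$. By Proposition 5(c), the words $W$ and $W^*$ have the same factors of length
$$\ell=(c+1)q_i+q_{i-1}\le\min(q_{i+2},q^*_{i+2}).$$

The fraction $[0;c_1,\dots,c_i,c+1]$ has denominator $\ell$ and lies strictly between $\alpha$ and $\alpha^*$. Thus $\lfloor\ell\alpha\rfloor\ne\lfloor\ell\alpha^*\rfloor$.

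By (1), however, the factor of $W$ of length $\ell$ at position $t$ contains $\lfloor(t+\ell)\alpha\rfloor-\lfloor t\alpha\rfloor$ letters $\mathbf A_m$. The minimum of this count over $t$ is $\lfloor\ell\alpha\rfloor$, and likewise for $W^*$. The two minima must agree, a contradiction. ∎

### A.3 Proof of Lemma 2

All snapshots below have a level $e$ with $D\le e\le T-2$.

**Step 1: long variables.** The $r$ intervals $[q_i,q_{i+11})$, for $i=e-11,e-22,\dots,e-11r$, are disjoint. One used variable has a value of length at least $q_e$. So at least one of these intervals contains the length of no used variable's value. Fix the largest such $i$, and call it the *index* of the snapshot.

A used variable is *long* if its value has length at least $q_{i+11}$. All other terms of the parse have values of length at most $q_i$. A *filler* is a factor of the parse without long variables. By Lemma 1, its value is shorter than $q_{i+5}$. By Proposition 4, each $y_j\sigma$ therefore contains a long variable.

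For $j\in I$, let $f(j)$ be the first long variable of $y_{j+1}\sigma$, and let $g(j)$ be the last long variable of $y_j\sigma$. Put
$$M=\{(j,j')\in I^2:\ j\ne j',\ f(j)=g(j')\}.$$

**Step 2: the set $M$ is large.** Let $\varphi(t)=q_{i+6}\,t\alpha\bmod1$. By (2), (3) and Proposition 5(a), respectively:

- $\|\varphi(p_j)-a_{i+6}(j)/m\|\le\kappa$ for $j\in I$;
- $\|\varphi(t)-\varphi(t')\|\le\kappa$ if $|t-t'|\le q_{i+6}$;
- $\|\varphi(t)-\varphi(t')\|\le\kappa$ if the same word of length $q_{i+7}$ begins at both $t$ and $t'$, or ends at both.

The *head* and the *tail* of a long variable are the prefix and the suffix of length $q_{i+7}$ of its value. The variable *starts at* $j$ if some occurrence of its head in $W$ begins at a position $t$ with $\|\varphi(t)-a_{i+6}(j)/m\|\le10\kappa$. It *ends at* $j$ if some occurrence of its tail ends at such a position. Since $21\kappa<1/m$, a variable starts at no more than one $j$ and ends at no more than one $j$.

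The variable $f(j)$ starts at $j$, and $g(j)$ ends at $j$. So $f$ and $g$ are injective, and $Z=f(I)\cap g(I)$ has at least $2(m-1)-r$ elements.

Suppose that $f(j)=g(j)=z$. Read the parse cyclically. Some occurrence of $z$ is followed by a different long variable $z'$, with at most two fillers between them. By the three estimates, $z'$ starts at $j$. Since $z'\ne f(j)$, it lies outside $f(I)$, and different $j$ give different $z'$. Thus at most $r-(m-1)$ indices have $f(j)=g(j)$, and
$$|M|\ge3(m-1)-2r\ge m/2-5.$$

**Step 3: the pairs of $M$ are close.** Call $(j,j')$ *close for* $a\in S$ if $\|(a(j)-a(j'))/m\|\le9\eta$. We show that every pair in $M$ is close for some $a_k$ with $e-D\le k\le e+1$.

Let $w$ be the value of $f(j)=g(j')$, and choose $k$ with $4\eta q_k<|w|\le4\eta q_{k+1}$. Since $q_{i+11}\le|w|<q_{e+1}$, we have $i+11\le k\le e+1$.

The word $w$ occurs at $t=p_j+d$ and at $t'=p_{j'}-|w|-d'$, where $0\le d,d'\le q_{i+5}$. Hence $p_{j'}-p_j=(t'-t)+|w|+d+d'$. Proposition 5(a) and (3) give
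$$\|q_k(\theta_{j'}-\theta_j)\|\le4\eta+\frac{|w|+d+d'}{q_{k+1}}\le8\eta+\kappa.$$
By (2), and since $3\kappa\le\eta$, the pair is close for $a_k$.

**Step 4: the node and the type determine $M$.** The *type* of a snapshot assigns to each variable one of five states: unused; used with empty value; used with non-empty value but not long; long and outside $Z$; in $Z$. There are at most $5^r$ types.

Take snapshots $(\sigma,h)$ and $(\sigma^*,h^*)$ with the same node and type, and with indices $i\le i^*$. Let $\widetilde W$ be the word of the solution $\sigma h^*$. It contains the $h^*$-value of a long variable. By Proposition 5(c), it has the same factors as $W^*$ up to length $q_{i^*+8}$.

Fix $j\in I$, and let $\pi$ be the filler preceding $f(j)$ in $y_{j+1}\sigma$. Fewer than $q_{i+5}$ terms of $\pi$ have non-empty values under $h$. The types agree, so the same terms have non-empty values under $h^*$, each of length at most $q_{i^*}$. Therefore
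$$|\pi h^*|<q_{i+5}\,q_{i^*}\le q_{i^*+6}.$$

Let $w$ be $\pi h^*$ followed by the head of $f(j)$ in the starred snapshot. Then $\mathbf A_jw$ occurs in $\Phi\sigma h^*$, and $\mathbf A_{j-1}w$ occurs in $\Psi\sigma h^*$. Both are factors of $\widetilde W$ of length at most $q_{i^*+8}$, so both are factors of $W^*$. By Proposition 5(b), $w$ immediately follows $p_j^*$ in $W^*$. Thus $f(j)$ starts at $j$ in the starred snapshot too. Symmetrically, $g(j)$ ends at $j$ there.

Now let $z\in Z=Z^*$, say $z=f(j)=g(j')=f^*(k)=g^*(k')$. In the starred snapshot, $z$ starts at both $j$ and $k$, and ends at both $j'$ and $k'$. So $(j,j')=(k,k')$. Hence $M=M^*$.

**Step 5: counting.** Let $\mu=\lceil m/27\rceil$. Define $B(v)$ as the set of all $a\in S$ such that, for some type occurring at $v$, the corresponding set $M$ contains $\mu$ pairwise disjoint pairs that are close for $a$.

Under the hypothesis of the lemma, Steps 2 and 3 give at least $|M|/4\ge m/9$ pairs that are close for one of $a_{e-D},\dots,a_{e+1}$. Each pair of $M$ meets at most two others, so we can select $\mu$ disjoint ones. That permutation therefore lies in $B(v)$.

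It remains to bound $|B(v)|$. There are at most $5^r$ types, and at most $2^m$ choices of pairs for each. Fix $\mu$ disjoint pairs, and reveal a uniformly random permutation on them one pair at a time. The second member of a pair has at least $m/2$ values available, and at most $18\eta m$ of them make the pair close. So all $\mu$ pairs are close with probability at most $(36\eta)^{m/27}$. Hence $|B(v)|\le\delta|S|$. ∎
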